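# Dimension-Free Zeroth-Order Optimization with Just a Laplacian Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods can fine-tune models with billions of parameters. Malladi et al. (2023) explained this with a dimension-free descent theorem for smooth losses whose Hessian is dominated by a matrix of low effective rank. Recent work relaxes the domination to a pointwise bound on the sum of the absolute, or positive, Hessian eigenvalues. All of these conditions bound the largest eigenvalue. We show that no such bound is needed: an upper bound $\tau$ on the *signed* trace suffices. Positive and negative curvature may be arbitrarily large and cancel, and the loss may have kinks. For an in-place method with two forward passes per step, we prove that (1) an $\varepsilon$-stationary point is found with $O(\tau\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2}))$ single-example forward passes, where $\Delta$ is the initial gap and $\sigma^2$ is the gradient variance; (2) this is optimal; and (3) an adaptive version converges linearly under the Polyak–Łojasiewicz (PL) inequality. For smooth losses, we also show that the original theorem holds for unmodified ZO-SGD with the signed trace in place of the effective rank.

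## 1 Introduction

Fine-tuning with forward passes alone needs only the memory of inference. Classical analyses predict a slowdown proportional to the number of parameters $d$ [6, 11], yet MeZO [9] works on very large models. The main theorem of [9] accounts for this. Suppose the loss $\mathcal L$ is $\ell$-smooth and, on a ball around the iterate, its Hessian lies below one matrix $H\preceq\ell I$ of effective rank $r$. Then ZO-SGD with $n$ perturbations and a minibatch $\mathcal B$ satisfies

$$
\mathbb E[\mathcal L(\theta_{t+1})\mid\theta_t]-\mathcal L(\theta_t)\le-\eta\|\nabla\mathcal L(\theta_t)\|^2+\tfrac12\eta^2\ell\gamma\,\mathbb E\|\nabla\mathcal L(\theta_t;\mathcal B)\|^2,\qquad\gamma=O(1+r/n).\tag{1}
$$

The common matrix $H$ has since been removed. Akiyama [1] needs only a pointwise bound $\tau$ on the sum of the absolute eigenvalues. Peng, Tang and Jia [12] need only a bound $\tau$ on the sum of the positive eigenvalues, together with a Lipschitz gradient, on the initial sublevel set. Both obtain $O(\tau\Delta/\varepsilon^2)$ exact evaluations, and [12] proves this count optimal. The remaining question is which losses admit this rate.

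The average effect of an isotropic perturbation on the loss is governed by the Laplacian $\operatorname{tr}\nabla^2\mathcal L$, in which negative eigenvalues offset positive ones. A Laplacian bound gives no quadratic upper bound on the loss, so the usual descent lemma is unavailable. In this work, we prove that it is nevertheless enough. Our contributions are:

1. We prove a descent theorem whose only curvature assumption is $\operatorname{tr}\nabla^2\mathcal L\le\tau$ (Theorem 1). It allows minibatches, uses finite perturbations, and involves neither $d$ nor $\ell$. With exact values, the bound is needed only on a sublevel set (Corollary 2).
2. We give an adaptive version with bounds on the expected squared gradient and linear convergence under the PL inequality (Theorem 2, Corollary 3). With minibatches, this version needs a trace bound for each example.
3. For smooth losses, we prove (1) for unmodified ZO-SGD under the signed trace bound (Proposition 1). Without smoothness, (1) is false (Proposition 2).
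4. We show that the resulting complexity is optimal, including its noise term (Theorem 3).

The gain over earlier bounds can be unbounded. Appendix A.2 gives a smooth loss with $\tau=3/2$ on which the constants of [1, 9, 12] are at least $\sqrt{d/2}$. It also gives PL losses with $\tau=2$ and arbitrarily large curvature, to which those results do not apply.

## 2 Zeroth-order optimization

Let $\mathcal L(\theta)=\mathbb E_\xi\mathcal L(\theta;\xi)$ on $\mathbb R^d$, with $\mathcal L^*=\inf\mathcal L>-\infty$, and let $\Delta>0$ be a known upper bound on $\mathcal L(\theta_0)-\mathcal L^*$. We write $\mathcal L(\theta;\mathcal B)$ for the average over a minibatch of $B$ independent examples.

We assume that $\mathcal L$ and each $\mathcal L(\cdot;\xi)$ are locally Lipschitz, hence differentiable almost everywhere (a.e.). We also assume $\mathbb E_\xi\nabla\mathcal L(\theta;\xi)=\nabla\mathcal L(\theta)$ a.e., which is automatic for a finite dataset. The covariance of $\nabla\mathcal L(\theta;\xi)$ is $\Sigma(\theta)$.

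**Definition 1 (ZO-SGD).** The two-point estimate along $z$ is $\frac{\mathcal L(\theta+\nu z;\mathcal B)-\mathcal L(\theta-\nu z;\mathcal B)}{2\nu}z$. As in the proofs of [9], we take $\nu\to0$. ZO-SGD is then
$$\theta_{t+1}=\theta_t-\frac\eta n\sum_{i=1}^n z_iz_i^\top\nabla\mathcal L(\theta_t;\mathcal B),\qquad z_i\sim\mathcal N(0,I_d)\text{ independent}.$$

### 2.1 Dueling perturbations (DuelZO)

ZO-SGD moves to a point that it has not evaluated, which is unsafe when curvature is unbounded. We instead evaluate two points and move to the better one.

> **Algorithm 1: DuelZO**
>
> **Require:** parameters $\theta_0$, scale $s_0>0$, batch size $B$, step budget $T$.
>
> For $t=0,\dots,T-1$:
> 1. Independently draw a minibatch $\mathcal B$, a scalar $w\sim\mathrm{Exp}(1)$, and $z^1,z^2\sim\mathcal N(0,I_d)$.
> 2. Form the candidates $\theta^i=\theta_t+s_t\sqrt w\,z^i$ for $i=1,2$.
> 3. Compute $\hat D=\mathcal L(\theta^1;\mathcal B)-\mathcal L(\theta^2;\mathcal B)$.
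> 4. Set $\theta_{t+1}=\theta^1$ if $\hat D\le0$, and $\theta_{t+1}=\theta^2$ otherwise.
> 5. *Fixed mode:* keep $s_{t+1}=s_t$.
>    *Adaptive mode:* if $|\hat D|<24\tau s_t^2$, call the step **quiet** and set $s_{t+1}^2=s_t^2/2$. Otherwise set $s_{t+1}^2=2s_t^2$.

The candidates equal $\bar\theta\pm\nu z$, where $\bar\theta$ is their midpoint, $z=(z^1-z^2)/\sqrt2$ and $\nu=s_t\sqrt{w/2}$. DuelZO is therefore a sign version of the MeZO step, taken from a randomly shifted center. It runs in place by regenerating $z^1$ and $z^2$ from seeds, as in [9]. The candidates have densities, so gradients at them exist almost surely.

## 3 Theory

We use one assumption on curvature and one on minibatch noise.

**Assumption 1 (Signed trace).** For some $\tau>0$, we have $\operatorname{tr}\nabla^2\mathcal L\le\tau$ on $\mathbb R^d$ in the sense of distributions. For $C^2$ losses this is the pointwise inequality.

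**Assumption 2 (Gradient covariance).** $\operatorname{tr}\Sigma(\theta)\le\sigma^2+\alpha(\mathcal L(\theta)-\mathcal L^*)$ a.e.

If the effective rank condition of [9] holds at every point, then Assumption 1 holds with $\tau=r\ell$. Bounds on the absolute or positive eigenvalue sums also imply it, with the same $\tau$. Assumption 2 with $\sigma=0$ is the noise condition of [9].

### 3.1 Per-step analysis

The following lemma replaces the classical descent lemma. It bounds the gain from keeping the better candidate in terms of the gradients at the candidates.

**Lemma 1 (Descent without smoothness).** Let $f$ be locally Lipschitz and bounded below, with $\operatorname{tr}\nabla^2f\le\tau$ for some $\tau\ge0$. Fix $\theta$ and $s>0$, and draw $\theta^1,\theta^2$ as in Algorithm 1. Put
$$D=f(\theta^1)-f(\theta^2),\qquad G^2=\|\nabla f(\theta^1)\|^2+\|\nabla f(\theta^2)\|^2,$$
$$q=f(\theta)+\tfrac12\tau s^2-\mathbb E\min\{f(\theta^1),f(\theta^2)\}.$$
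Then, for all $a,g>0$:

- (a) $\mathbb E[f(\theta^i)\mid w]\le f(\theta)+\frac12\tau s^2w$;
- (b) $\mathbb E|D|\le2q$;
- (c) $s^2\,\mathbb E[G^2\mathbf 1\{|D|<a\}]\le4aq$;
- (d) $g\,\mathbb P(G>g)\le6q/s$.

The main point is (c). As a function on $\mathbb R^{2d}$, the minimum of the two losses has a concave crease where they tie. The crease contributes a negative term to the Laplacian, proportional to $G^2$. The exponential law of $w$ turns this term into an expectation at the candidates themselves. Thus either the two losses differ substantially, and (b) gives progress, or they nearly tie, and (c) does.

For a random vector $X$, write $\|X\|_{1,\infty}=\sup_{g>0}g\,\mathbb P(\|X\|>g)$. This is at least half the median of $\|X\|$.

**Theorem 1 (Dimension-free and smoothness-free rate).** Under Assumptions 1 and 2, one step of DuelZO with any scale $s>0$ and any batch size $B$ satisfies, conditionally on $\theta_t$,
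$$
\mathbb E\,\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\frac s6\,\|\nabla\mathcal L(\theta_{t+1})\|_{1,\infty}+\frac12\tau s^2+s\sqrt{\frac{2V_t}B},
$$
where $V_t=\sigma^2+\alpha(\mathcal L(\theta_t)-\mathcal L^*+\tau s^2)$.

Here $s$ plays the role of $\eta\|\nabla\mathcal L\|$ in (1), and $\tau$ plays the role of $r\ell$. The gradient is measured at the new iterate, as in the analysis of proximal methods.

The adaptive mode chooses $s$ automatically. Its test uses minibatch losses, so we need the trace bound for those too.

**Assumption 3 (Per-example trace).** We have $\operatorname{tr}\nabla^2\mathcal L(\cdot;\xi)\le\tau(\xi)$, where $\tau(\xi)\ge0$ and $\mathbb E\tau(\xi)\le\tau$. Also, $\mathbb E|\inf_\theta\mathcal L(\theta;\xi)|<\infty$.

With exact loss values, Assumption 3 is the same as Assumption 1.

**Theorem 2 (Adaptive rate).** Suppose Assumptions 1–3 hold. Let $\Phi_t=\mathcal L(\theta_t)-\mathcal L^*+4\tau s_t^2$, and let $Q_t$ be the event that step $t$ is quiet. Conditionally on the past, adaptive DuelZO satisfies
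$$
\mathbb E\,\Phi_{t+1}-\Phi_t\le-\frac1{384\tau}\mathbb E\big[\|\nabla\mathcal L(\theta_{t+1})\|^2\mathbf 1_{Q_t}\big]-\tau s_t^2+\frac{\sigma^2+\alpha\Phi_t}{3\tau B}.
$$

If the loss is smooth, the algorithm need not be changed at all.

**Proposition 1 (Unmodified ZO-SGD).** Let $\mathcal L\in C^2$ satisfy $\|\nabla^2\mathcal L\|_{\rm op}\le\ell$ and Assumption 1. Then ZO-SGD satisfies (1) for all $\eta>0$, $n$ and $B$, with
$$\gamma=1+\frac{\tau/\ell+3}n.$$

The global convergence result of [9, Lemma 3] uses effective rank only through (1), so it too holds with $r$ replaced by $\tau/\ell$. Without smoothness, both the update and the form of the inequality must change.

**Proposition 2.** For each $d\ge3$ there are $C^\infty$ losses $\mathcal L_\beta\ge0$ with $\operatorname{tr}\nabla^2\mathcal L_\beta\le1$, $\mathcal L_\beta(0)\le1$, and $\|\nabla\mathcal L_\beta(0)\|\to\infty$ as $\beta\to0$. For every fixed $\eta>0$, one full-batch step of ZO-SGD or gradient descent from $0$ gives $\mathbb E\mathcal L_\beta(\theta_1)\to\infty$.

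The loss in this example can fall by at most $1$. So no algorithm can guarantee a decrease proportional to the gradient norm at the current iterate, or to its square.

### 3.2 Global convergence analysis

Let $R$ be uniform on $\{1,\dots,T\}$ and independent of the run.

**Corollary 1 (Stationarity).** Suppose Assumptions 1 and 2 hold with $\alpha=0$. With fixed scale $s=\sqrt{2\Delta/(\tau T)}$, for every $\varepsilon>0$,
$$
\mathbb P(\|\nabla\mathcal L(\theta_R)\|>\varepsilon)\le\frac9\varepsilon\left(\sqrt{\frac{\tau\Delta}T}+\frac\sigma{\sqrt B}\right).
$$
For $\varepsilon^2\le\tau\Delta$, success probability $2/3$ therefore costs $O(\tau\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2}))$ single-example forward passes.

**Corollary 2 (Sublevel sets).** Suppose loss values are exact and the trace bound holds only on $\{\mathcal L<\mathcal L(\theta_0)+m\}$, for some $m>0$. Use the same scale $s$. Let $\tilde\theta_{t+1}$ be the better candidate at step $t$, and move to it only if it lowers the loss. Then
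$$
\mathbb P(\|\nabla\mathcal L(\tilde\theta_R)\|>\varepsilon)\le\frac9\varepsilon\sqrt{\frac{\tau\Delta}T}+\frac{2\Delta}{mT}.
$$

A margin of $m=\varepsilon^2/\tau$ preserves the rate. The result of [12] needs no margin, but assumes a Lipschitz gradient and counts all positive eigenvalues.

The adaptive mode gives guarantees in expectation.

**Definition 2 (PL inequality).** $\mathcal L$ is $\mu$-PL if $\frac12\|\nabla\mathcal L\|^2\ge\mu(\mathcal L-\mathcal L^*)$ a.e. By enlarging $\tau$ if necessary, we assume $\mu\le\tau$.

**Corollary 3 (Global convergence).** Suppose Assumptions 1–3 hold, and run adaptive DuelZO with $\tau s_0^2=\Delta$. Let $\mathcal E$ be the observable event that at least $T/3$ of the $T$ steps are quiet.

(i) Let $\alpha=0$ and $B\ge\sigma^2T/(\tau\Delta)$. On $\mathcal E$, choose $\hat\theta$ uniformly among the iterates produced by quiet steps. Then
$$\mathbb P(\mathcal E^c)\le\tfrac43\,2^{-T/3},\qquad\mathbb E[\|\nabla\mathcal L(\hat\theta)\|^2\mathbf 1_{\mathcal E}]\le6144\,\tau\Delta/T.$$

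(ii) Let $\mathcal L$ be $\mu$-PL, $\sigma=0$ and $B\ge768\alpha/\mu$. Output $\hat\theta=\theta_T$ on $\mathcal E$ and $\hat\theta=\theta_0$ otherwise. Then
$$\mathbb E\mathcal L(\hat\theta)-\mathcal L^*\le7\Delta\exp\left(-\frac{\mu T}{960\tau}\right).$$

Part (ii) reaches error $\varepsilon\le\Delta/2$ with
$$O\left(\frac\tau\mu\Big(1+\frac\alpha\mu\Big)\log\frac\Delta\varepsilon\right)$$
single-example forward passes. For $\tau=r\ell$ this is the best count given by [9, Lemma 3], now without smoothness.

### 3.3 Optimality

**Theorem 3 (Lower bound).** Let $\tau\Delta\ge480\varepsilon^2$ and $d\ge\lfloor\tau\Delta/(16\varepsilon^2)\rfloor$. Consider a randomized algorithm that makes at most $M$ single-example forward passes, at arbitrary points and with examples reusable. Suppose it finds an $\varepsilon$-stationary point with probability at least $2/3$ on every convex quadratic problem with gap at most $\Delta$ that satisfies Assumptions 1–3 with $\alpha=0$. Then
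$$M\ge\frac{\tau\Delta}{64\varepsilon^2}\max\left\{1,\frac{\sigma^2}{16\varepsilon^2}\right\}.$$

The case $\sigma=0$ is due to [12], up to constants. Together with Corollary 1, the theorem shows that in high dimension the whole class of Assumption 1 has the same worst-case complexity as its convex quadratics.

## 4 Related work

**Dimension-free zeroth-order optimization.** Trace-dependent rates appear for convex quadratics in [10, 14], and under matrix bounds on the Hessian in [9, 15]. The closest results are [1] and [12]. Akiyama treats the standard estimator with finite differences and additive value noise, a noise model that we do not study. Peng, Tang and Jia introduce the sublevel-set formulation and use a capped loss, which we borrow for Corollary 2. The proof of Theorem 3 extends their random-quadratic argument to noisy examples, in the spirit of [6].

**Random search.** Keeping the better of two random candidates is a classical evolution strategy, related to the three-point method [3]. Expanding and shrinking the step through a quadratic threshold comes from direct search [8]. Potentials that add a squared step size to the loss come from stochastic trust-region analysis [4]. The complexity bounds in these works assume a Lipschitz gradient.

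**Diffusions and potential theory.** In continuous time, the Laplacian enters through Itô's formula; see [7] for Langevin dynamics under the PL inequality. Lemma 1(c) is a form of Tanaka's formula [13], or of the Caccioppoli inequality for superharmonic functions. These tools are classical. Our contribution is to turn them into a descent guarantee for a discrete algorithm with two evaluations per step.

## 5 Conclusion

A one-sided bound on the Laplacian suffices for optimal dimension-free ZO optimization, with no control of individual eigenvalues.

The results have limitations. Assumption 1 allows concave kinks but excludes convex ones, so it does not cover general ReLU networks. The smoothness-free results concern DuelZO, and they control noise by enlarging the batch. We do not prove that the PL rate is optimal, the constants are not tuned, and we report no experiments. It remains open whether Assumption 3 can be removed from Corollary 3.

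## A Proofs

Throughout, $\kappa=\tau s^2$. In one-step arguments we condition on the past, write $\theta=\theta_t$, and use primes for time $t+1$.

**Lemma 2.** Let $F\in C^2(\mathbb R^p)$ be bounded below, with $\operatorname{tr}\nabla^2F\le c-h$ for a constant $c\ge0$ and a continuous $h\ge0$. Let $Z\sim\mathcal N(0,I_p)$ and $w\sim\mathrm{Exp}(1)$ be independent. Then
$$\mathbb EF(\sqrt t\,Z)\le F(0)+\tfrac12ct\quad\text{for all }t\ge0,\tag{2}$$
$$\mathbb EF(\sqrt w\,Z)+\tfrac12\mathbb Eh(\sqrt w\,Z)\le F(0)+\tfrac12c.\tag{3}$$

*Proof.* Let $W$ be standard Brownian motion, and let $\rho_j$ be its exit time from the ball of radius $j$. Itô's formula gives
$$\mathbb EF(W_{t\wedge\rho_j})+\tfrac12\mathbb E\int_0^{t\wedge\rho_j}h(W_v)\,dv\le F(0)+\tfrac12ct.$$
Let $j\to\infty$, using Fatou's lemma on the first term and monotone convergence on the second:
$$\mathbb EF(W_t)+\tfrac12\int_0^t\mathbb Eh(W_v)\,dv\le F(0)+\tfrac12ct.$$
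This implies (2). For (3), integrate against $e^{-t}dt$ and use
$$\int_0^\infty e^{-t}\int_0^t\mathbb Eh(W_v)\,dv\,dt=\int_0^\infty e^{-v}\,\mathbb Eh(W_v)\,dv.\qquad\square$$

**Proof of Lemma 1.** First suppose $f\in C^2$. Put $u(x)=f(\theta+sx)$, so that $\operatorname{tr}\nabla^2u\le\kappa$. Part (a) is (2) applied to $u$.

Let $\varphi$ be continuous and even, with $0\le\varphi\le a^{-1}\mathbf 1_{(-a,a)}$. Define $\psi$ by $\psi''=\varphi$ and $\psi(0)=\psi'(0)=0$. Then $|\psi'|\le1$ and $0\le\psi(y)\le|y|$. On $\mathbb R^{2d}$, define
$$F(x,y)=\tfrac12\big[u(x)+u(y)-\psi(u(x)-u(y))\big].$$
We have $F(0,0)=f(\theta)$ and $F(x,y)\ge\min\{u(x),u(y)\}$, so $F$ is bounded below. With $\psi'$ and $\varphi$ evaluated at $u(x)-u(y)$,
$$\operatorname{tr}\nabla^2F=\frac{1-\psi'}2\operatorname{tr}\nabla^2u(x)+\frac{1+\psi'}2\operatorname{tr}\nabla^2u(y)-\frac\varphi2\big(\|\nabla u(x)\|^2+\|\nabla u(y)\|^2\big).$$
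The first two coefficients are nonnegative and sum to one, so the first two terms total at most $\kappa$. Applying (3) with $Z=(z^1,z^2)$ gives
$$\mathbb E\min\{f(\theta^1),f(\theta^2)\}+\frac{s^2}4\mathbb E[\varphi(D)G^2]\le f(\theta)+\frac\kappa2.\tag{4}$$

For general $f$, convolve with smooth, compactly supported probability kernels shrinking to a point. The resulting functions $f_j$ satisfy $f_j\ge\inf f$ and $\operatorname{tr}\nabla^2f_j\le\tau$. Moreover, $f_j\to f$ pointwise and $\nabla f_j\to\nabla f$ a.e. The candidates have densities, and the integrands on the left of (a) and (4) are uniformly bounded below. Fatou's lemma therefore extends (a) and (4) to $f$.

Letting $\varphi\uparrow a^{-1}\mathbf 1_{(-a,a)}$ in (4) proves (c). Part (b) follows from (a), $\mathbb Ew=1$, and
$$\min\{f(\theta^1),f(\theta^2)\}=\tfrac12\big(f(\theta^1)+f(\theta^2)-|D|\big).$$
Finally, Markov's inequality with (b) and (c) gives
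$$\mathbb P(G>g)\le\mathbb P(|D|\ge a)+\frac{\mathbb E[G^2\mathbf 1\{|D|<a\}]}{g^2}\le\frac{2q}a+\frac{4aq}{s^2g^2}.$$
At $a=sg/\sqrt2$ the right side equals $4\sqrt2\,q/(sg)$, which proves (d). $\square$

**Lemma 3 (Minibatch noise).** Let $e=\mathcal L-\mathcal L(\cdot;\mathcal B)$ and $N=e(\theta^1)-e(\theta^2)$. Under Assumptions 1 and 2,
$$\mathbb E\|\nabla e(\theta^i)\|^2\le V_t/B,\qquad\mathbb EN^2\le2s^2V_t/B.$$

*Proof.* For a.e. $x$ we have $\mathbb E_{\mathcal B}\|\nabla e(x)\|^2=\operatorname{tr}\Sigma(x)/B$. Assumption 2 and Lemma 1(a) give
$$\mathbb E[\|\nabla e(\theta^i)\|^2\mid w]\le\frac{\sigma^2+\alpha(\mathcal L(\theta)-\mathcal L^*+\kappa w/2)}B.\tag{5}$$
Averaging over $w$ proves the first claim.

The Gaussian Poincaré inequality [5] states that $\operatorname{Var}v(Z)\le\mathbb E\|\nabla v(Z)\|^2$ for locally Lipschitz $v$ and standard Gaussian $Z$. Given $w$ and $\mathcal B$, the variable $N$ is a difference of two independent copies of $e(\theta^1)$. Hence
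$$\mathbb E[N^2\mid w,\mathcal B]\le2s^2w\,\mathbb E[\|\nabla e(\theta^1)\|^2\mid w,\mathcal B].$$
Now use (5), $\mathbb Ew=1$ and $\mathbb Ew^2=2$. $\square$

**Proof of Theorem 1.** The chosen candidate has the smaller minibatch loss, so
$$\mathcal L(\theta')\le\min\{\mathcal L(\theta^1),\mathcal L(\theta^2)\}+|N|.$$
With $q$ and $G$ defined for $f=\mathcal L$, it follows that
$$\mathbb E\mathcal L(\theta')-\mathcal L(\theta)\le-q+\kappa/2+\mathbb E|N|.$$
Since $\|\nabla\mathcal L(\theta')\|\le G$, Lemma 1(d) gives $q\ge\frac s6\|\nabla\mathcal L(\theta')\|_{1,\infty}$. Lemma 3 gives $\mathbb E|N|\le s\sqrt{2V_t/B}$. $\square$

**Proof of Theorem 2.** Condition on $\mathcal B$ and apply Lemma 1 to $f=\mathcal L(\cdot;\mathcal B)$, with $a=24\kappa$. The trace bound for this $f$ is the minibatch average of $\tau(\xi)$. Let $\bar q$ be the expectation of $q$ over $\mathcal B$, and let $G$ refer to this $f$. Then
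$$\mathbb E\mathcal L(\theta';\mathcal B)\le\mathcal L(\theta)+\kappa/2-\bar q.$$
Part (b) gives $\bar q\ge12\kappa\,\mathbb P(Q_t^c)$, and part (c) gives $\bar q\ge\mathbb E[G^2\mathbf 1_{Q_t}]/(96\tau)$. Averaging the two bounds,
$$\bar q\ge6\kappa\,\mathbb P(Q_t^c)+\frac{\mathbb E[G^2\mathbf 1_{Q_t}]}{192\tau}.$$

Each $e(\theta^i)$ is integrable by Assumption 3 and Lemma 1(a). It has mean zero because $\theta^i$ is independent of $\mathcal B$. Since $e(\theta')\le\frac12(e(\theta^1)+e(\theta^2)+|N|)$, Lemma 3 yields
$$\mathbb Ee(\theta')\le s\sqrt{\frac{V_t}{2B}}\le\frac\kappa2+\frac{V_t}{4\tau B}.$$
The scale update gives $4\,\mathbb E\kappa'-4\kappa=-2\kappa+6\kappa\,\mathbb P(Q_t^c)$. Combining these estimates, the terms in $\mathbb P(Q_t^c)$ cancel:
$$\mathbb E\Phi'-\Phi\le-\frac{\mathbb E[G^2\mathbf 1_{Q_t}]}{192\tau}-\kappa+\frac{V_t}{4\tau B}.$$

Finally, $\|\nabla\mathcal L(\theta')\|^2\le2G^2+2\|\nabla e(\theta^1)\|^2+2\|\nabla e(\theta^2)\|^2$, so Lemma 3 gives
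$$\mathbb E[\|\nabla\mathcal L(\theta')\|^2\mathbf 1_{Q_t}]\le2\,\mathbb E[G^2\mathbf 1_{Q_t}]+4V_t/B.$$
Substitute this, and use $\frac14+\frac1{96}<\frac13$ and $V_t\le\sigma^2+\alpha\Phi$. $\square$

**Proof of Proposition 1.** Condition on $\mathcal B$ and let $g=\nabla\mathcal L(\theta;\mathcal B)$. If $g=0$ the iterate does not move, so assume $g\ne0$. Put $v=g/\|g\|$ and $S=\frac1n\sum_i(v^\top z_i)^2$. Splitting each $z_i$ along $v$ and $v^\perp$ shows that, in distribution,
$$\theta'=\theta-\eta Sg-\eta\|g\|\sqrt{S/n}\;y,$$
where $y$ is a standard Gaussian vector in $v^\perp$, independent of $S$.

The restriction of $\mathcal L$ to any hyperplane orthogonal to $v$ has Laplacian $\operatorname{tr}\nabla^2\mathcal L-v^\top\nabla^2\mathcal L\,v\le\tau+\ell$. Apply (2) on the hyperplane through $\theta-\eta Sg$, and then use $\ell$-smoothness:
$$
\begin{aligned}
\mathbb E[\mathcal L(\theta')\mid S,\mathcal B]&\le\mathcal L(\theta-\eta Sg)+\frac{\eta^2\|g\|^2S(\tau+\ell)}{2n}\\
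&\le\mathcal L(\theta)-\eta S\,\nabla\mathcal L(\theta)^\top g+\frac{\eta^2\|g\|^2}2\Big(\ell S^2+\frac{S(\tau+\ell)}n\Big).
\end{aligned}
$$
Given $\mathcal B$, we have $\mathbb ES=1$ and $\mathbb ES^2=1+2/n$. Averaging over $S$ and then over $\mathcal B$ proves the claim. $\square$

**Proof of Proposition 2.** Let $U(x)=(1+\|x\|^2)^{-(d-2)/2}$, which satisfies
$$\operatorname{tr}\nabla^2U=-d(d-2)(1+\|x\|^2)^{-(d+2)/2}<0.$$
For a unit vector $v$, set $\mathcal L_\beta(\theta)=\|\theta\|^2/(2d)+U(\theta/\beta-v)$. The bounds on the trace and the values are immediate, and $\|\nabla\mathcal L_\beta(0)\|=(d-2)2^{-d/2}/\beta$. Both algorithms have $\mathbb E\theta_1=-\eta\nabla\mathcal L_\beta(0)$. By Jensen's inequality,
$$\mathbb E\mathcal L_\beta(\theta_1)\ge\frac{\eta^2\|\nabla\mathcal L_\beta(0)\|^2}{2d}\to\infty.\qquad\square$$

### A.1 Proofs of global convergence

**Proof of Corollary 1.** In Theorem 1, bound the supremum defining $\|\cdot\|_{1,\infty}$ from below by its value at $g=\varepsilon$. Taking expectations and summing over $t$ gives
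$$\frac\varepsilon6\,\mathbb P(\|\nabla\mathcal L(\theta_R)\|>\varepsilon)\le\frac\Delta{sT}+\frac{\tau s}2+\sigma\sqrt{\frac2B}=\sqrt2\left(\sqrt{\frac{\tau\Delta}T}+\frac\sigma{\sqrt B}\right).$$
Since $6\sqrt2<9$, the bound follows. Take $T=\lceil54^2\tau\Delta/\varepsilon^2\rceil$ and $B=1+\lceil54^2\sigma^2/\varepsilon^2\rceil$. The cost is $2TB$. $\square$

**Proof of Corollary 2.** Let $c=\mathcal L(\theta_0)+m$ and $f=\min\{\mathcal L,c\}$. A continuous function has nonpositive distributional Laplacian if and only if, at each point, it is at least its averages over all sufficiently small spheres [2].

Apply this criterion to $f-\tau\|\cdot\|^2/(2d)$. It holds where $\mathcal L<c$, by hypothesis. It holds elsewhere because $f$ attains its maximum there. Thus $\operatorname{tr}\nabla^2f\le\tau$ on $\mathbb R^d$, and Lemma 1 applies to $f$.

The iterates satisfy $f(\theta_t)=\mathcal L(\theta_t)\le\mathcal L(\theta_0)$. Put $X=f(\tilde\theta_{t+1})-f(\theta_t)$, whose negative part is $X_-=\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})$. Since $\mathbb EX=\kappa/2-q$ and $q\ge0$, both $q$ and $\mathbb EX_+$ are at most $\kappa/2+\mathbb EX_-$.

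If $X<m$, then $f=\mathcal L$ near $\tilde\theta_{t+1}$. Lemma 1(d) and Markov's inequality therefore give
$$\mathbb P(\|\nabla\mathcal L(\tilde\theta_{t+1})\|>\varepsilon)\le\Big(\frac6{s\varepsilon}+\frac1m\Big)\Big(\frac\kappa2+\mathbb EX_-\Big).$$
After averaging over the past and over $t$, the last factor is at most $\kappa/2+\Delta/T=2\Delta/T$. Substituting $s$ finishes the proof. $\square$

**Proof of Corollary 3.** Let $K$ be the number of quiet steps. We have $\Phi_0\le5\Delta$ and $\tau s_T^2=\Delta\,2^{T-2K}$. On $\mathcal E^c$ this implies $\Phi_T\ge4\Delta\,2^{T/3}$, so
$$\mathbb P(\mathcal E^c)\le2^{-T/3}\,\frac{\mathbb E\Phi_T}{4\Delta}.\tag{6}$$

(i) Summing Theorem 2 over $t$ gives
$$\mathbb E\Phi_T+\frac1{384\tau}\sum_{t<T}\mathbb E[\|\nabla\mathcal L(\theta_{t+1})\|^2\mathbf 1_{Q_t}]\le5\Delta+\frac{T\sigma^2}{3\tau B}\le\frac{16}3\Delta.$$
The probability bound follows from (6). The gradient bound follows because $1/K\le3/T$ on $\mathcal E$.

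(ii) Put $\lambda=\mu/(192\tau)\le1/192$. The PL inequality gives
$$\frac{\|\nabla\mathcal L(\theta_{t+1})\|^2}{384\tau}\ge\lambda(\mathcal L(\theta_{t+1})-\mathcal L^*).$$
On $Q_t$ we also have $\tau s_t^2\ge\lambda\cdot4\tau s_{t+1}^2$. The choice of $B$ ensures $\alpha/(3\tau B)\le\lambda/12$. Hence Theorem 2 gives, conditionally on the past,
$$\mathbb E[(1+\lambda\mathbf 1_{Q_t})\Phi_{t+1}]\le(1+\lambda/12)\Phi_t.$$
Multiply by $\prod_{j<t}(1+\lambda\mathbf 1_{Q_j})$ and iterate to obtain
$$\mathbb E[(1+\lambda)^K\Phi_T]\le5\Delta e^{\lambda T/12}.$$
On $\mathcal E$ we have $(1+\lambda)^K\ge e^{0.33\lambda T}$, so $\mathbb E[\Phi_T\mathbf 1_{\mathcal E}]\le5\Delta e^{-\lambda T/5}$. By (6),
$$\mathbb P(\mathcal E^c)\le\tfrac54e^{\lambda T/12}2^{-T/3}\le\tfrac54e^{-T/5}.$$
The output has gap at most $\Phi_T$ on $\mathcal E$ and at most $\Delta$ otherwise. Its expected gap is thus at most $7\Delta e^{-\lambda T/5}$. $\square$

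### A.2 Verification of assumptions

**A smooth loss with cancelling curvature.** Let $d=2k$, and define
$$f(x,y)=k^{-1/2}\sum_{j=1}^k\sin x_j\sin y_j,\qquad\mathcal L=\tfrac12(f-1)^2.$$
Then $\|\nabla f\|^2\le1$ and $\operatorname{tr}\nabla^2f=-2f$, so
$$\operatorname{tr}\nabla^2\mathcal L=\|\nabla f\|^2-2f(f-1)\le3/2.$$
Also, $|f|\le\sqrt k$ and $\|\nabla^2f\|_{\rm op}\le k^{-1/2}$, so $\ell\le3$. Theorem 1 and Proposition 1 both apply with absolute constants.

At the origin, however, $\nabla^2\mathcal L=-\nabla^2f$ has $k$ eigenvalues equal to $k^{-1/2}$. The positive trace, the trace norm, and the trace of any positive semidefinite upper bound are all at least $\sqrt{d/2}$ there. The origin lies in the initial sublevel set whenever $f(\theta_0)<0$.

**Nonsmooth PL losses with unbounded curvature.** For $\omega\ge2$, define on $\mathbb R^2$
$$\mathcal L(x,y)=\tfrac12(x^2+y^2)+\tfrac1{10}\big(\omega^{-1}e^{-\omega|y-1|}\cos\omega x-|y-1|\big).$$
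Its distributional Laplacian is $2-\frac15(1+\cos\omega x)\,\delta_{\{y=1\}}\le2$. The gradient jumps across the line $y=1$. Off that line, the Hessian eigenvalues are $1\pm\frac\omega{10}e^{-\omega|y-1|}$, which are unbounded in both directions as $\omega\to\infty$.

We check the PL inequality with $\mu=1/8$.

- On $\{y\le1/2\}$ the loss is $0.9$-strongly convex. This half-plane contains the minimum, because $\mathcal L(0,0)<0$ and $\mathcal L>0$ on $\{y\ge1/2\}$. So the inequality holds there.
- On $\{y>1/2\}$, put $\rho=\|(x,y)\|\ge1/2$. Then $\|\nabla\mathcal L\|\ge\rho-0.2\ge0.6\rho$. Since $\mathcal L^*\ge-0.155$, we have $\mathcal L-\mathcal L^*\le\rho^2/2+0.205\le1.32\rho^2$. The inequality follows from $0.18/1.32>1/8$.

Corollary 3(ii) thus gives a linear rate independent of $\omega$.

### A.3 Proof of the lower bound

By adding unused coordinates, it suffices to treat $d=\lfloor\tau\Delta/(16\varepsilon^2)\rfloor\ge30$. Put $\ell=\tau/d$, $\rho^2=16\varepsilon^2/d$ and $\theta_0=0$. Draw $b\sim\mathcal N(0,\rho^2I)$, and let
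$$\mathcal L(\theta;\xi)=\tfrac\ell2\|\theta\|^2-(b+\xi)^\top\theta,\qquad\xi\sim\mathcal N(0,\sigma^2I/d).$$
Assumptions 1–3 hold with $\alpha=0$. The gap is $\|b\|^2/(2\ell)$, which is at most $\Delta$ when $\|b\|^2\le32\varepsilon^2$. By Chebyshev's inequality, this event has probability at least $1-2/d$. An algorithm as in the theorem therefore succeeds on this random problem with probability at least $\frac23(1-\frac2d)>\frac12$.

Suppose that $M\le\frac d2\max\{1,\sigma^2/(16\varepsilon^2)\}$, and fix the algorithm's internal randomness. Each forward pass reveals one linear functional of some $b+\xi_j$. Let $P_j$ project onto the span of the points at which example $j$ was evaluated. The matrix $A=\sum_jP_j$ has rank and trace at most $M$.

Each functional is determined by earlier answers, so we may condition on the answers one at a time. The posterior of $b$ is then Gaussian with covariance
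$$(\rho^{-2}I+d\sigma^{-2}A)^{-1}.$$
For $\sigma=0$, the covariance is instead $\rho^2$ times the projection onto $\ker A$.

For $\sigma>0$, at most $\min\{M,Md\rho^2/\sigma^2\}\le d/2$ eigenvalues of $d\sigma^{-2}A$ exceed $\rho^{-2}$. For $\sigma=0$, the rank of $A$ is at most $d/2$. In both cases, the posterior has $k\ge d/2$ orthogonal principal directions of variance at least $\rho^2/2=8\varepsilon^2/d$.

The output $\hat\theta$ is determined by the answers, and $\nabla\mathcal L(\hat\theta)=\ell\hat\theta-b$. By Anderson's inequality, a Gaussian gives a ball of fixed radius the most mass when the ball is centered at its mean. With Chebyshev's inequality, this yields
$$\mathbb P(\|\nabla\mathcal L(\hat\theta)\|\le\varepsilon\mid\text{answers})\le\mathbb P(\chi_k^2\le d/8)\le\mathbb P(\chi_k^2\le k/4)\le\frac{32}{9k}<\frac14.$$
This contradicts the success probability above. Hence $M>\frac d2\max\{1,\sigma^2/(16\varepsilon^2)\}$, and $d\ge\tau\Delta/(32\varepsilon^2)$ proves Theorem 3. $\square$
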